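# AN EXACT COOLING CRITERION FOR SIMULATED ANNEALING IN GENERAL STATE SPACE

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Haario and Saksman [7], [8] proved that the law of the simulated annealing process on an arbitrary state space approaches the current Boltzmann distribution in norm, provided that the cooling is slow and regular. Their generating distributions may change at every step; only their products over blocks of steps need to be Dobrushin contractions. For blocks of length $s$ and an energy of oscillation $\Delta f$, their main result [8, Theorem 3.1] admits $T_n=(1+\varepsilon)s\Delta f/\log(n+2)$. On finite spaces with a fixed generating distribution the sharp constants are barrier heights (Hajek [9], Holley and Stroock [10]). Later work on continuous spaces, such as [1], [2], [4] and [6], uses Euclidean structure and positivity of the generating densities.

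Here we determine exactly which temperature sequences guarantee the conclusion of [8, Theorem 3.1] for all energies with $\Delta f\le H$, all generating distributions obeying the block condition, and all initial distributions absolutely continuous with respect to the reference measure. If the blocks are $]n_i,n_{i+1}]$, the necessary and sufficient condition is that, for some $C$,
$$\frac1{T_{n_k}}-\frac1{T_{n_l}}\le C\Big(1+\sum_{i=l}^{k-1}\frac{e^{-H/T_{n_i}}}{n_{i+1}-n_i}\Big)\qquad\text{for all } l<k .$$
The block length thus leaves the exponent. For bounded blocks the constant $(1+\varepsilon)s\Delta f$ becomes $\Delta f$, the critical value included. The condition remains sufficient if $H$ bounds only the climb needed for mixing (Definition 1.1), which can be much smaller than $\Delta f$.

Necessity refers to the whole class, and an individual energy may tolerate faster cooling. The restriction on the initial distribution can be dropped if the generating distributions have densities, but not in general. We also give a sufficient condition depending on the energy, which contains [8, Theorem 3.1], and we treat Gaussian generating distributions of polynomially decreasing width.

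## 1. The process and mixing at a given height

The setting is that of [8]. A *state space* is a probability space $(\mathscr S,\mathscr A,m)$. An *energy function* is a bounded measurable $f\ge0$ with essential infimum $0$, and $\Delta f=\sup f$. A *generating distribution* is a transition probability $Q$ for which $m(dx)Q(x,dy)$ is symmetric. Temperatures always satisfy $T_0=T_1\ge T_2\ge\cdots>0$ and $T_j\to0$. We write $\mu(g)=\int g\,d\mu$ and
$$\beta_j=1/T_j,\quad \theta_j=\beta_j-\beta_{j-1},\quad m_j=e^{-\beta_jf}m,\quad Z_j=m_j(\mathscr S),\quad \pi_j=m_j/Z_j .$$

At step $j$ the *simulated annealing process* $(X_j)$ draws a candidate $y$ from $Q_j(x,\cdot)$, where $x$ is its present state. It moves to $y$ with probability $e^{-\beta_j(f(y)-f(x))_+}$ and otherwise stays at $x$. Let $P_j$ be the resulting transition probability, $P^{(r,n)}=P_{r+1}\cdots P_n$ and $\mu_n=\mu_0P^{(0,n)}$. We study
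$$d_n=\|\mu_n-\pi_n\|,$$
where $\|\mu\|=|\mu|(\mathscr S)$. The measure $m_j(dx)P_j(x,dy)$ is symmetric, so $(v\,m_j)P_j=(P_jv)\,m_j$. Moreover
$$m_j(dx)P_j(x,dy)\ge e^{-\beta_j\max\{f(x),f(y)\}}\,m(dx)Q_j(x,dy).\tag{1.1}$$

For $a>0$ we have $\pi_n\{f>a\}\le e^{-a\beta_n/2}/m\{f\le a/2\}\to0$, and hence $\pi_n(f)\to0$. Thus $d_n\to0$ implies that $f(X_n)\to0$ in probability. On a topological space it also implies that $\mu_n$ converges weakly whenever $\pi_n$ does.

Fix integers $0\le n_1<n_2<\cdots$ and a number $H>0$, and put
$$s_i=n_{i+1}-n_i,\qquad b_i=\beta_{n_i},\qquad \gamma_i=e^{-Hb_i}/s_i .$$
Let $(Y_j)$ be the chain which accepts every candidate, started at time $n_i$ from $x$, and set
$$K_i(x,A)=\mathbf P_x\{Y_{n_{i+1}}\in A,\ f(Y_j)\le f(x)+H\text{ for }n_i\le j\le n_{i+1}\}.$$

**Definition 1.1.** The sequence $(Q_j)$ *mixes at height $H$* along $(n_i)$ if there is $\alpha>0$ such that $K_i(x,\cdot)\wedge K_i(x',\cdot)$ has mass at least $\alpha$ for all $i,x,x'$.

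Let $\delta(P)=\frac12\sup_{x,x'}\|P(x,\cdot)-P(x',\cdot)\|$ be Dobrushin's coefficient. If $H\ge\Delta f$, the restriction on the path is void, and the definition reads $\sup_i\delta(Q^{(n_i,n_{i+1})})<1$. This is hypothesis (i) of [8, Theorem 3.1].

## 2. The distance from equilibrium

We first estimate the effect of lowering the temperature. The next two lemmas need no mixing. They use unnormalized invariant measures depending monotonically on time, a device also exploited in [13].

**Lemma 2.1.** *Let $r\le j\le l\le n$. Then $\|\pi_j-\pi_l\|\le\|\pi_r-\pi_n\|$ and*
$$\|\pi_rP^{(r,n)}-\pi_n\|\le\|\pi_r-\pi_n\|\le2(1-Z_n/Z_r)\le2(\beta_n-\beta_r)\pi_r(f).\tag{2.1}$$
*In particular,*
$$d_n\le\delta(P^{(r,n)})\,d_r+\|\pi_r-\pi_n\|.\tag{2.2}$$

*Proof.* The density $d\pi_l/d\pi_j$ is a nonincreasing function of $f$. Hence $\pi_l\{f\le t\}-\pi_j\{f\le t\}$ is nonnegative, and its supremum over $t$ is $\frac12\|\pi_l-\pi_j\|$. This gives the first claim.

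Choose $a$ with $e^{a(\beta_n-\beta_r)}Z_n=Z_r$ and put
$$\lambda_j=e^{-(\beta_j-\beta_r)(f-a)}\pi_r.\tag{2.3}$$
Then $\lambda_r=\pi_r$, $\lambda_n=\pi_n$ and $\lambda_jP_j=\lambda_j$, so that
$$\pi_rP^{(r,n)}-\pi_n=\sum_{j=r+1}^n(\lambda_{j-1}-\lambda_j)P^{(j-1,n)}.$$
At each point the density in (2.3) is monotone in $j$. Therefore $\sum\|\lambda_{j-1}-\lambda_j\|=\|\pi_r-\pi_n\|$. Finally, both $\pi_r$ and $\pi_n$ dominate $m_n/Z_r$, and $Z_n/Z_r=\pi_r(e^{-(\beta_n-\beta_r)f})$. ∎

Next we discard a small amount of mass, after which the densities grow as if the energy were bounded by a small number $a$. The weights are a truncated form of those in Jarzynski's identity [11].

**Lemma 2.2.** *Fix $r$ and $a>0$. Put $v_r=1/Z_r$, $v_j=P_j(e^{\theta_j\min\{f,a\}}v_{j-1})$ for $j>r$, and $\nu_j=v_jm_j$. Then*
$$\nu_j\le\pi_rP^{(r,j)},\qquad\nu_j(\mathscr S)\ge1-\pi_r\{f>a\}.$$

*Proof.* The recursion means that
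$$\nu_j=(e^{-\theta_j(f-a)_+}\nu_{j-1})P_j,\tag{2.4}$$
which gives the first inequality. Define $\lambda_j$ by (2.3) with the present $a$. By induction $\nu_j\le\lambda_j$. The mass lost at step $j$ is therefore at most $(\lambda_{j-1}-\lambda_j)\{f>a\}$, and these bounds telescope. ∎

The factor $s$ in [8] comes from requiring that all candidates in a block be accepted. The following lemma avoids this: it adds the dissipations of the individual steps, so the exponential factor is paid only once. Telescoping followed by the Cauchy–Schwarz inequality is familiar from comparisons of systematic and random scans; see e.g. [12].

Put $\eta_i=(b_{i+1}-b_i)\Delta f$ and $\varepsilon_i=6\gamma_i\min\{1,\eta_i\}$. For an integer $l\ge0$, the indices with $b_i\in[l,l+1[$ contribute at most $6e^{-Hl}(\Delta f+1)$ to $\sum\varepsilon_i$. Hence
$$\sum_i\varepsilon_i<\infty.\tag{2.5}$$

**Lemma 2.3.** *Suppose that $(Q_j)$ mixes at height $H$. Let $r=n_i$ and $n=n_{i+1}$. For bounded measurable functions $v_r,\dots,v_n\ge0$ and measurable $g_j$ with $1\le g_j\le e^{\theta_j\Delta f}$, put*
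$$E_j=\iint\big(v_j(y)-g_j(x)v_{j-1}(x)\big)^2\,m_j(dx)P_j(x,dy).$$
*Then, with $c=\alpha/22$,*
$$\sum_{j=r+1}^nE_j\ge cZ_r\big(\gamma_i\operatorname{Var}_{\pi_r}(v_r)-\varepsilon_i\,\pi_r(v_r^2)\big).\tag{2.6}$$

*Proof.* We may assume $\eta=\eta_i\le1$, since otherwise the right side is nonpositive. Put
$$R=\sum_{j=r+1}^n|v_j(Y_j)-g_j(Y_{j-1})v_{j-1}(Y_{j-1})|,\qquad M=\max_{r\le j\le n}f(Y_j),$$
and $\rho(x)=\mathbf E_x[R^2;\,M\le f(x)+H]$. If $Y_r$ has law $m$, so does every $Y_j$. By (1.1) and the Cauchy–Schwarz inequality,
$$\sum_jE_j\ge\frac{e^{-\eta}}{s_i}\,\mathbf E_m[e^{-\beta_rM}R^2]\ge e^{-1}\gamma_iZ_r\,\pi_r(\rho).\tag{2.7}$$

The products $A_j=\prod_{l=r+1}^jg_l(Y_{l-1})$ lie in $[1,e^\eta]$. Summing the increments of $v_j(Y_j)/A_j$ gives $|v_n(Y_n)/A_n-v_r(Y_r)|\le R$. Consequently
$$\rho(x)\ge\int(v_r(x)-v_n(y))_+^2K_i(x,dy),\qquad\rho(x')\ge\int(e^{-\eta}v_n(y)-v_r(x'))_+^2K_i(x',dy).$$
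For every $y$,
$$(e^{-\eta}v_r(x)-v_r(x'))_+\le(v_r(x)-v_n(y))_++(e^{-\eta}v_n(y)-v_r(x'))_+.$$
Square this and integrate against $K_i(x,\cdot)\wedge K_i(x',\cdot)$. As $1-e^{-\eta}\le\eta$, we obtain
$$(v_r(x)-v_r(x'))_+^2\le\frac4\alpha\big(\rho(x)+\rho(x')\big)+2\eta^2v_r(x)^2.$$
Integration against $\pi_r\otimes\pi_r$ yields $\operatorname{Var}_{\pi_r}(v_r)\le\frac8\alpha\pi_r(\rho)+2\eta^2\pi_r(v_r^2)$. Now use (2.7) and $8e<22$. ∎

We apply this first to the free energy, whose use in annealing goes back to Miclo [14].

**Lemma 2.4.** *Suppose that $(Q_j)$ mixes at height $H$ and that $\mu_0$ has an $m$-density bounded away from $0$ and $\infty$. Then*
$$\sum_i\frac{\gamma_i}{b_i}\,d_{n_i}^2<\infty.$$

*Proof.* Let $u_j=d\mu_j/dm_j$ and $\tilde u_j=e^{\theta_jf}u_{j-1}=d\mu_{j-1}/dm_j$. Then $u_j=P_j\tilde u_j$, so each of these functions is bounded away from $0$ and $\infty$. Put
$$F_j=T_j\,\mu_j(\log u_j)=\mu_j(f)+T_j\,\mu_j\Big(\log\frac{d\mu_j}{dm}\Big)\ge0.$$
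Relative entropy is nonnegative and $T_j\le T_{j-1}$, so $T_j\,\mu_{j-1}(\log\tilde u_j)\le F_{j-1}$. Hence
$$F_{j-1}-F_j\ge T_j\iint\tilde u_j(x)\log\frac{\tilde u_j(x)}{u_j(y)}\,m_j(dx)P_j(x,dy)\ge T_jE_j,$$
where $E_j$ is formed with $v_j=\sqrt{u_j}$ and $g_j=e^{\theta_jf/2}$. Here we used $p\log(p/q)-p+q\ge(\sqrt p-\sqrt q)^2$ and $m_j(\tilde u_j)=m_j(u_j)=1$.

Let $r=n_i$ and $h=\sqrt{Z_r}\,v_r$, so that $h^2=d\mu_r/d\pi_r$. Then
$$d_r^2\le\pi_r((h-1)^2)\,\pi_r((h+1)^2)=4\operatorname{Var}_{\pi_r}(h).$$
Thus (2.6) gives $F_{n_i}-F_{n_{i+1}}\ge c\,(\gamma_id_{n_i}^2/4-\varepsilon_i)/b_{i+1}$. Sum over $i$, and use (2.5) and $\sum(1/b_i-1/b_{i+1})<\infty$. ∎

## 3. The convergence criterion

We can now state the main result. In its proof the free energy shows that the process comes close to equilibrium infinitely often. An $L^2$ estimate in the manner of [10], applied to the measures of Lemma 2.2, then shows that it stays close.

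**Theorem 3.1.** *Let $H>0$, $(n_i)$ and $(T_j)$ be given. The following conditions are equivalent.*

(i) *There is $C>0$ such that $b_k-b_l\le C\big(1+\sum_{i=l}^{k-1}\gamma_i\big)$ for all $l<k$.*

(ii) *For every state space, every energy function, every $(Q_j)$ which mixes at height $H$ along $(n_i)$, and every $\mu_0\ll m$, we have $\|\mu_n-\pi_n\|\to0$.*

(iii) *For every state space, every energy function with $\Delta f=H$, and every $(Q_j)$ with $\sup_i\delta(Q^{(n_i,n_{i+1})})\le10/11$, we have $\|\mu_n-\pi_n\|\to0$ for at least one $\mu_0$.*

*If $Q_j(x,\cdot)\ll m$ for all $j$ and $x$, the restriction $\mu_0\ll m$ in* (ii) *may be omitted.*

*Proof.* Clearly (ii) implies (iii). That (iii) implies (i) is Theorem 4.1 below. Assume (i), and consider a process as in (ii). Transition probabilities do not increase norms, so by approximation we may take $\mu_0$ as in Lemma 2.4.

Put $S_k=1+\sum_{i<k}\gamma_i$. By (i), $b_k\le C'S_k$. Hence $S_k\to\infty$ and
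$$\sum_{i<k}\frac{\gamma_i}{b_i}\ge\sum_{i<k}\frac{S_{i+1}-S_i}{C'S_i}\ge\frac{\log S_k}{C'}\to\infty .$$
By Lemma 2.4, $\liminf d_{n_i}=0$. Fix $\zeta\in\,]0,1[$, put $a=c\zeta/(4C)$, and choose $l$ such that
$$d_{n_l}\le\zeta,\qquad\pi_{n_l}\{f>a\}\le\zeta,\qquad\sum_{i\ge l}\varepsilon_i\le\zeta/4 .$$

Take $v_j$ and $\nu_j$ from Lemma 2.2 with $r=n_l$, and let $g_j=e^{\theta_j\min\{f,a\}}$. Since $v_j=P_j(g_jv_{j-1})$ and $2\min\{f,a\}-f\le a$,
$$m_j(v_j^2)=m_j(g_j^2v_{j-1}^2)-E_j\le e^{a\theta_j}m_{j-1}(v_{j-1}^2)-E_j.\tag{3.1}$$
Let $N_k=Z_{n_k}m_{n_k}(v_{n_k}^2)$. This is the second moment under $\pi_{n_k}$ of $d\nu_{n_k}/d\pi_{n_k}$, and $N_l=1$. The variance of this density is at least $N_k-1$. Iterate (3.1) over the $k$th block, and use (2.6) and $Z_{n_{k+1}}\le Z_{n_k}$. The result is
$$N_{k+1}\le G_kN_k-c\gamma_k(N_k-1),\qquad G_k=e^{a(b_{k+1}-b_k)+\varepsilon_k}.$$

By (i), $b_{k+1}-b_k\le2C$, whence $1\le G_k\le2$. The right side increases with $N_k$, so we may replace $N_k$ there by $\hat N_k=\max\{N_k,1+\zeta\}$. As $\hat N_k-1\ge\zeta\hat N_k/2\ge\zeta G_k\hat N_k/4$, we get
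$$N_{k+1}\le G_k\,e^{-c\zeta\gamma_k/4}\,\hat N_k .$$
Given $k>l$, let $p\in[l,k[$ be the last index with $N_p\le1+\zeta$. By (i) and the choice of $a$,
$$N_k\le(1+\zeta)\exp\Big(a(b_k-b_p)+\frac\zeta4-\frac{c\zeta}4\sum_{i=p}^{k-1}\gamma_i\Big)\le(1+\zeta)e^{\zeta/2}\le1+3\zeta .$$
Therefore $\|\nu_{n_k}-\pi_{n_k}\|^2\le N_k-2\nu_{n_k}(\mathscr S)+1\le5\zeta$. With Lemma 2.2 and $d_{n_l}\le\zeta$, this gives $d_{n_k}\le2\zeta+\sqrt{5\zeta}$ for all $k>l$. Hence $d_{n_k}\to0$. For $n_k\le n\le n_{k+1}$, Lemma 2.1 gives $d_n\le d_{n_k}+4C\pi_{n_k}(f)$, and (ii) follows.

Finally, suppose that all $Q_j(x,\cdot)\ll m$, and let $\mu_0$ be arbitrary. Each $P_j$ preserves absolute continuity, so the singular part of $\mu_n$ comes only from paths with no accepted candidate. From any state, the first candidate of block $i$ is accepted with probability at least $\alpha e^{-Hb_{i+1}}\ge\alpha\gamma_{i+1}$. As $\sum\gamma_i=\infty$, the singular mass tends to $0$. It remains to apply (ii) to the process started at a late time $n_l$ from the normalized absolutely continuous part of $\mu_{n_l}$. ∎

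For logarithmic cooling the criterion takes a simple form.

**Corollary 3.2.** *Suppose that $s_i/(n_i+2)^\kappa$ is bounded away from $0$ and $\infty$, where $0\le\kappa<\frac12$. Then $T_j=\tau/\log(j+2)$ satisfies the conditions of Theorem* 3.1 *if and only if*
$$\tau\ge\frac H{1-2\kappa}.$$

*Proof.* The sum in (i) is comparable to $\sum_{n_l<j\le n_k}(j+2)^{-H/\tau-2\kappa}$, and $b_k-b_l$ is comparable to $\sum_{n_l<j\le n_k}(j+2)^{-1}$. ∎

For $\kappa>0$ and $\Delta f>0$, no temperature sequence satisfies the hypotheses of [8, Theorem 3.1] along such blocks.

Those hypotheses also involve the individual energy, through the numbers $Z_j$. The corresponding version of our result is as follows. Put $\gamma_i^*=\gamma_i$ if $s_i=1$, and $\gamma_i^*=\gamma_i/b_i$ otherwise.

**Theorem 3.3.** *Suppose that $(Q_j)$ mixes at height $H$ along $(n_i)$, and that there are indices $r_k\le k$ with*
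$$\sum_{i=r_k}^k\gamma_i^*\to\infty,\qquad\|\pi_{n_{r_k}}-\pi_{n_{k+2}}\|\to0.\tag{3.2}$$
*Then $\|\mu_n-\pi_n\|\to0$ for every $\mu_0\ll m$.*

*Proof.* Again take $\mu_0$ as in Lemma 2.4. Split the sum in (3.2) into $S'_k$, from the blocks with $s_i=1$, and the remainder $S''_k$. Let $n_{k+1}\le n\le n_{k+2}$.

If $s_i=1$, then $P_{n_i+1}\ge e^{-Hb_{i+1}}K_i$. Since $\sum(e^{-Hb_i}-e^{-Hb_{i+1}})\le1$, it follows that $\delta(P^{(n_{r_k},n)})\le e^{-\alpha(S_k'-1)}$. On the other hand, Lemma 2.4 provides $i\in[r_k,k]$ with $d_{n_i}^2\le C_0/S_k''$, where $C_0$ does not depend on $k$. Applying Lemma 2.1 from time $n_{r_k}$ and from time $n_i$, we find
$$d_n\le\min\Big\{2e^{-\alpha(S_k'-1)},\sqrt{C_0/S_k''}\Big\}+\|\pi_{n_{r_k}}-\pi_{n_{k+2}}\|\to0 .\qquad∎$$

**Remark.** Besides the block condition, [8, Theorem 3.1] assumes
$$\sum_{i=r_k}^k\exp\Big(-\Delta f\sum_{j=n_i+1}^{n_{i+1}}\beta_j\Big)\to\infty,\qquad Z_{n_{r_k}}/Z_{n_{k+2}}\to1 .$$
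Leaving aside the trivial case $f=0$, take $H=\Delta f$. The $i$th term is at most $e^{-Hs_ib_i}\le\max\{1,2/H\}\gamma_i^*$. Together with (2.1), this shows that (3.2) holds. The same assumptions make the process weakly ergodic [8], so $\mu_0$ is then immaterial. Thus Theorem 3.3 implies that theorem.

We illustrate the hypotheses by three examples. The first shows that $H$ can be a barrier height as in [10].

**Example 1.** Let $\mathscr S$ be a compact metric space, let $m$ have full support, and let $f$ be continuous with a minimum at $x_0$. Assume that $Q_j(x,dy)\ge c_0\,m(dy)$ on the ball of radius $\varrho$ about $x$, with fixed $c_0,\varrho>0$. Suppose that every $x$ can be joined to $x_0$ by a finite sequence with steps shorter than $\varrho$ on which $f<f(x)+H$. Then $T_j=H/\log(j+2)$ gives $d_n\to0$ for all $\mu_0\ll m$.

Indeed, the strict inequalities persist when the points of a sequence, $x$ included, vary in small balls. By compactness finitely many sequences of balls serve all $x$. Repeating $x_0$, we give them a common length $s$. With $n_i=is$, all the measures $K_i(x,\cdot)$ then dominate a fixed positive multiple of $m$ on a small ball about $x_0$, and Corollary 3.2 applies.

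**Example 2.** Absolute continuity of $\mu_0$ cannot be dropped in general, because symmetry says nothing on null sets. Let $\mathscr S=\{o,x_1,\dots,x_4\}$ and let $m$ be the unit mass at $o$. Put $f=1$ at $x_2$ and $x_4$, and $f=0$ elsewhere. Let $Q$ send $x_1$ to $x_2$, $x_2$ to $x_3$, and both $x_4$ and $o$ to $o$. From $x_3$ let it go to $x_1$ or $x_4$ with equal probabilities.

Then $\delta(Q^4)\le\frac12$, and $T_j=1/\log(j+2)$ satisfies (i) with $H=1$. A passage from $x_1$ to $o$ needs two uphill moves without a return to $x_1$. So the process started at $x_1$ reaches $o$ with probability at most $\sum_{j\ge1}(j+2)^{-2}<\frac12$.

It is suggested in [8] that conditions comparable to Hajek's should exist in general state space. The last example shows that pointwise bounds on the barriers do not suffice for this, even together with a Dobrushin condition.

**Example 3.** There is a countable state space with a single generating distribution $Q$, $\delta(Q)\le\frac12$, such that the unique minimum $o$ can be proposed from every state, and yet $f(X_n)\not\to0$ in probability for $T_j=1/\log(j+2)$ and some $\mu_0\ll m$.

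Take states $o,z,x_k,y_k$ $(k\ge1)$ with masses $\frac14,\frac12,2^{-k-3},2^{-k-3}$ and energies $0,\,5,\,1+\frac1k,\,2+\frac1k$. Put
$$Q(\cdot,z)=\tfrac12,\qquad Q(y_k,x_k)=Q(y_k,x_{k+1})=p_k,\qquad Q(x_k,o)=Q(y_k,o)=t_k,$$
with $0<p_k,t_k\le\frac18$. The reverse transitions are determined by symmetry, and the remaining mass is put on the diagonal.

Start at $x_1$, and first suppress all moves to $z$, to $o$, and from $x_{k+1}$ to $y_k$. Since $\sum(j+2)^{-1}=\infty$, the modified chain almost surely leaves each pair $\{x_k,y_k\}$ for good. Now we bound the probability that a suppressed move would ever have been made.

For moves to $z$ it is at most $\frac12\sum(j+2)^{-2}<\frac14$. For the move from $x_{k+1}$ to $y_k$ it is at most $2p_k\sum_j(j+2)^{-1-1/(k^2+k)}$, and we choose $p_k$ to make this at most $2^{-k-2}$. Then choose $L_k\ge1$ so that the modified chain has passed the $k$th pair by time $L_k$ with probability at least $1-2^{-k-3}$, and put $t_k=2^{-k-3}/L_k$. Moves to $o$ then contribute at most $\frac14$. Hence $f(X_n)>1$ for all $n$ with probability at least $\frac14$.

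## 4. The necessity of the criterion

To show that the divisor $s_i$ in $\gamma_i$ is really present, we need generating distributions which cross the space at constant speed, while the annealing process only diffuses. We adapt the persistent walk of Diaconis, Holmes and Neal [3], realized by alternating two symmetric moves as in the even–odd scheme studied in [15].

**Theorem 4.1.** *If condition* (i) *of Theorem* 3.1 *fails, there is a simulated annealing process with the given temperatures, with $\Delta f=H$ and $\sup_i\delta(Q^{(n_i,n_{i+1})})\le10/11$, such that $\limsup d_n\ge\frac18$ for every $\mu_0$.*

*Proof.* A *window* is a union $]r,n]$ of consecutive blocks, and its *weight* $\Gamma$ is the sum of their $\gamma_i$. There are arbitrarily late windows with $\Gamma$ arbitrarily small and $\beta_n-\beta_r$ arbitrarily large. Otherwise $\beta_n-\beta_r$ would be bounded on late windows of weight at most some $\varepsilon>0$. Since $\gamma_i\to0$, every late window splits into at most $1+2\Gamma/\varepsilon$ such windows, and (i) would follow.

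*The energy.* The states are triples $(p,x,y)\in\{1,2,\dots\}\times\mathbf R/\mathbf Z\times\{0,1\}$. Under $m$ the coordinates are independent, $x$ and $y$ are uniform, and $p$ has law proportional to $(w_p)$. We put $f(p,x,0)=\varphi_p$ and $f(p,x,1)=H$.

Set $\varphi_0=H$ and $w_1=1$. For $q=1,2,\dots$ choose successively a window $]r,n]$, depending on $q$, such that
$$r\ge q,\qquad\Gamma\le\frac1q,\qquad a:=\frac{\log81}{\beta_n-\beta_r}\le\frac{\varphi_{2q-2}}2,\qquad e^{-\beta_r\varphi_{2q-2}/2}\le\frac{w_{2q-1}}q,$$
and define
$$\varphi_{2q-1}=a,\qquad\varphi_{2q}=\frac1{q\beta_n},\qquad w_{2q}=\frac{w_{2q-1}e^{-\beta_ra}}9,\qquad w_{2q+1}=\frac{w_{2q-1}e^{-\beta_na}}{2q}.$$
Then $\varphi_p$ decreases to $0$ and $\sum w_p\le4$.

At an inverse temperature $\beta\in[\beta_r,\beta_n]$, measure Boltzmann masses relative to that of $\{p=2q-1,\,y=0\}$. The set $\{f>a\}$ has relative mass at most $8/q$, and $\{p>2q,\,y=0\}$ at most $2/q$. The set $\{p=2q,\,y=0\}$ has relative mass $\frac19e^{(\beta-\beta_r)a-\beta\varphi_{2q}}$. Put
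$$A=\{p=2q\},\qquad B=\{2q\}\times[\tfrac58,\tfrac78]\times\{0\}.$$
As $q\to\infty$, we conclude that
$$\pi_r\{f>a\}\to0,\qquad\pi_r(A)\to\tfrac1{10},\qquad\pi_n(B)\to\tfrac9{40}.\tag{4.1}$$

*The generating distributions.* Call block $i$ short if $s_i\le3$, and long otherwise. In a short block every step is of type G below. In a long block put $\ell=s_i-2$ and $h=h_i=1/\ell$, and use the steps $\mathrm V_1,\dots,\mathrm V_\ell,\mathrm U,\mathrm R$ in this order. Here $y'$ denotes the proposed value of $y$.

- G: choose $y'$ uniformly. Unless $y=y'=0$, resample $(p,x)$ from its law under $m$.
- $\mathrm V_j$: put $y'=y$ with probability $h$, and $y'=1-y$ otherwise. Add $(-1)^jh(y'-y)$ to $x$.
- U: choose $y'$ uniformly. Unless $y=y'=0$, add to $x$ a uniform variable on $[-h,h]$.
- R: if $y=1$ and $x\in[0,\frac12]$, resample $p$ from its law under $m$.

All of these are symmetric. A short block has Dobrushin coefficient at most $\frac12$.

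In a long block, with probability $(1-h)^{\ell-1}\ge1/e$ exactly one V step has $y'=y$, and its position $k$ is then uniform on $\{1,\dots,\ell\}$. The coordinate $x$ moves in one direction before this step and in the opposite direction after it, for a total of $\pm h(2k-\ell-1)$. If the U step has $y'=1$, the displacement becomes uniform on $[-1,1]$, so $x$ becomes uniform on the circle. The R step then resamples $p$ when $x\in[0,\frac12]$. Thus all the measures $Q^{(n_i,n_{i+1})}(z,\cdot)$ dominate one measure of mass $1/(4e)>1/11$.

*The reversed process.* We claim that
$$\sup_{z\in B}\,(P_nP_{n-1}\cdots P_{r+1})(z,A^c)\to0\qquad(q\to\infty).\tag{4.2}$$
Run the steps of the window in reverse order from $z\in B$. Suppress all resampling, so that $p=2q$ throughout, and lift $x$ to $\mathbf R$. Delete the R steps and number the others $t=1,2,\dots$. The true chain can be coupled to agree with this auxiliary chain unless $y=1$ just before or after some G step, or $x$ moves at least $\frac18$ from its starting point. We show that both events are unlikely.

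At step $t$ the coordinate $y$ falls from $1$ to $0$ with a probability $\rho_t\in[\frac12,1]$, and rises from $0$ to $1$ with probability $\rho_t\psi_t$. Here $\psi_t$ is the acceptance probability. It is nondecreasing in $t$, and in block $i$ it is at most $\Psi_i=e^{1-Hb_i}$, because $\beta_n\varphi_{2q}\le1$. For large $q$ all $\Psi_i\le\frac12$ in the window. Summing over the window, we have
$$\sum_{\rm short}\Psi_i+\sum_{\rm long}h_i\Psi_i\le3e\,\Gamma.\tag{4.3}$$
Write
$$y_t=\rho_t\psi_t+\kappa_ty_{t-1}+\xi_t,\qquad\kappa_t=1-\rho_t-\rho_t\psi_t\in[-\tfrac12,\tfrac12],$$
where the $\xi_t$ are martingale differences. Since $y_0=0$, induction gives $\bar y_t:=\mathbf Ey_t\le2\psi_t$, and so $\mathbf E\xi_t^2\le2\psi_t$. By (4.3), the event involving G steps has probability $O(\Gamma)$.

The displacements in U steps form a martingale of variance at most $4\sum h_i^2\Psi_i=O(\Gamma)$. The remaining displacement is $\sum c_t(y_t-y_{t-1})$, where $c_t=\pm h_i$ is deterministic in V steps and $c_t=0$ otherwise. By (4.3), $\sum c_t^2\psi_t=O(\Gamma)$.

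Consider first the mean. During the V steps of one block $\rho_t=\rho$ is constant, and
$$\bar y_{t+1}-\bar y_t=\rho(\psi_{t+1}-\psi_t)(1-\bar y_t)+\kappa_t(\bar y_t-\bar y_{t-1}).$$
The first increment is at most $2\Psi_i$ in modulus and $\psi_t$ is monotone, so $\sum|\bar y_t-\bar y_{t-1}|\le6\Psi_i$ over these steps. Hence $\sum|c_t(\bar y_t-\bar y_{t-1})|=O(\Gamma)$ over the window.

For the fluctuation, put $\xi_t=0$ for $t\le0$ and write
$$y_t-\bar y_t=\sum_{l\ge0}\kappa_t\kappa_{t-1}\cdots\kappa_{t-l+1}\,\xi_{t-l}.$$
For fixed $l$, the partial sums over $t$ of $c_t\kappa_t\cdots\kappa_{t-l+1}\xi_{t-l}$ form a martingale of variance at most $2\cdot4^{-l}\sum c_t^2\psi_t$. By the inequalities of Doob and Minkowski, the maximal modulus of the partial sums of $c_t(y_t-\bar y_t)$ has $L^2$ norm $O(\sqrt\Gamma)$. The same argument applies to $c_t(y_{t-1}-\bar y_{t-1})$. Altogether $\mathbf E\max_t|x_t-x_0|=O(\sqrt\Gamma)$, uniformly in $z$. As $\Gamma\le1/q$, this proves (4.2).

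*Conclusion.* Apply Lemma 2.2 with the present $r$ and $a$, and split $v_r=(\chi_A+\chi_{A^c})/Z_r$. The recursion is linear. By (2.4), the first part contributes at most $\pi_r(A)$ to $\nu_n(B)$. The second part contributes to $v_n$ at most
$$e^{a(\beta_n-\beta_r)}Z_r^{-1}P_n\cdots P_{r+1}\chi_{A^c}=81\,Z_r^{-1}P_n\cdots P_{r+1}\chi_{A^c}.$$
Since $m_n(B)\le Z_r$, (4.2) and Lemma 2.2 give
$$\pi_rP^{(r,n)}(B)\le\pi_r\{f>a\}+\pi_r(A)+o(1).$$
By (4.1), for any $\mu_0$,
$$d_r+d_n\ge\|\pi_rP^{(r,n)}-\pi_n\|\ge2\big(\tfrac9{40}-\tfrac1{10}\big)-o(1)=\tfrac14-o(1).\qquad∎$$

## 5. Generating distributions of decreasing width

If each generating distribution contracts by itself, however weakly, blocks are unnecessary. Let $\|Q\|_0$ be the norm of $Q$ on the functions of mean zero in $L^2(m)$.

**Theorem 5.1.** *Suppose that $\Delta f>0$ and that, for some $C>0$ and all $r<n$,*
$$\beta_n-\beta_r\le C\Big(1+\sum_{j=r+1}^n(1-\|Q_j\|_0^2)\,e^{-\beta_{j-1}\Delta f}\Big).$$
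*Then $\|\mu_n-\pi_n\|\to0$ for every $\mu_0\ll m$. If all $Q_j(x,\cdot)\ll m$, this holds for every $\mu_0$.*

*Proof.* Take $n_i=i-1$ and $H=\Delta f$, and redefine $\gamma_i=(1-\|Q_i\|_0^2)e^{-Hb_i}$. Then (2.5) still holds. In Lemma 2.4 and in the proof that (i) implies (ii), mixing was used only through (2.6), with any fixed $c\in\,]0,\frac12]$. So we verify (2.6).

Let $\eta_i\le1$ and $\tilde v=g_iv_{i-1}$. The integral $\iint(v(y)-\tilde v(x))^2m(dx)Q_i(x,dy)$ is smallest for $v=Q_i\tilde v$. Hence by (1.1)
$$E_i\ge e^{-\beta_i\Delta f}\big(m(\tilde v^2)-m((Q_i\tilde v)^2)\big)\ge e^{-1}\gamma_i\operatorname{Var}_m(\tilde v)\ge e^{-1}\gamma_iZ_{i-1}\operatorname{Var}_{\pi_{i-1}}(\tilde v).$$
Since $(g_i-1)^2\le3\eta_i$,
$$\operatorname{Var}_{\pi_{i-1}}(v_{i-1})\le2\operatorname{Var}_{\pi_{i-1}}(\tilde v)+6\eta_i\,\pi_{i-1}(v_{i-1}^2).$$
This gives (2.6) with $c=1/(2e)$. The last claim follows as before, because the $j$th candidate is accepted with probability at least $e^{-\beta_j\Delta f}\ge\gamma_{j+1}$. ∎

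**Remark.** Let $\mathscr S=[0,1]^N$ with Lebesgue measure, and let $Q_j$ be the normal step of covariance $\sigma_j^2I$ reflected at the boundary, as in [8, Section 4]. The products $\prod_l\cos(\pi k_lx_l)$ form an orthogonal basis of eigenfunctions, with eigenvalues $e^{-\pi^2\sigma_j^2|k|^2/2}$. Thus $1-\|Q_j\|_0^2=1-e^{-\pi^2\sigma_j^2}$. For every energy function with $\Delta f>0$ and every initial distribution, Theorem 5.1 therefore gives $\|\mu_n-\pi_n\|\to0$ when
$$\sigma_j=j^{-\kappa},\quad0\le\kappa<\tfrac12,\qquad T_j=\frac\tau{\log(j+2)},\quad\tau\ge\frac{\Delta f}{1-2\kappa}.$$
The relation $T_j\sigma^2\log(j+2)\ge C$ of [8, Section 4] excludes such widths. So does the condition for Gaussian steps in [6], which concerns almost sure convergence under fast cooling. Gelfand and Mitter [5] allow polynomially decreasing widths on $\mathbf R^N$, for smooth energies and temperatures of order $1/\log\log j$.
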